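# Reusing a Batch without Mean-Field Theory: A Short Proof of Two-Step Learning in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dandi et al. (2024) describe the directions of a multi-index target that a two-layer network learns when gradient descent reuses a batch of size proportional to the dimension. Their proof rests on Dynamical Mean-Field Theory (DMFT). We give a short, self-contained proof that avoids it. Learning in two steps follows from removing two samples and finding one non-zero Taylor coefficient. Failure on hard targets follows from comparing gradient descent with a run in which the teacher coordinates are erased, and comes with the rate $d^{-1/2+o(1)}$.

The positive statements carry two qualifications. First, the step size must in general depend on a bound on the second-layer weights: we show by a counterexample that the original statement is false without this. Second, if the target has a linear part and at least three learnable dimensions, our proof that the neurons span the whole learnable subspace omits finitely many values of $n/d$.

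## 1 Introduction

The time that one-pass stochastic gradient descent needs to find the relevant directions of a Gaussian multi-index target is governed by the information exponent (Ben Arous et al., 2021) and the leap exponent (Abbe et al., 2023). Dandi et al. (2024) discovered that these exponents lose their role when data are repeated. According to their Theorem 3.2, two steps on one batch of size $n=\alpha d$ produce an overlap with every direction that is linearly correlated with some polynomial of the label. Conversely, if no analytic function of the label has a linear correlation with the input, nothing is learned in finite time.

The mechanism, which they call *hidden progress*, is simple: the first update writes the label of each sample into the pre-activations of that same sample. The proof is much heavier. It invokes a rigorous DMFT theorem (Celentano et al., 2021; Gerbelot et al., 2024), which describes the entire trajectory through coupled non-Markovian processes with self-consistent memory kernels. The later treatment of hard directions by Montanari and Wang (2026) also goes through DMFT.

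We show that no such description is needed. The positive result concerns the pre-activations after one update, and that update is a sum of independent terms. The negative result says only that an overlap is small, and this can be proved without identifying any limit.

## 2 Setting and main contributions

We work in the model of Dandi et al. (2024). The inputs $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ are independent, and $n/d\to\alpha>0$. The teacher $W^\star\in\mathbb R^{k\times d}$ has orthogonal rows $w_l^\star$ of norm $\sqrt d$, and

$$x_\nu=W^\star z_\nu/\sqrt d,\qquad y_\nu=g^\star(x_\nu).$$

We write $(x,y)$ for a generic pair, so that $x\sim\mathcal N(0,I_k)$.

The student has $p=2q$ neurons, whose weights $w_j$ are the rows of $W\in\mathbb R^{p\times d}$. Both $k$ and $p$ are fixed. Its pre-activations and output are

$$h_\nu=Wz_\nu/\sqrt d,\qquad f(h)=\sum_{j=1}^p a_j\sigma(h_j).$$

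For $j\le q$ we draw $w_j^{(0)}\sim\mathcal N(0,I_d)$ and $a_j\sim\frac1p\mathcal N(0,1)$ independently. We then set $w^{(0)}_{p+1-j}=w^{(0)}_j$ and $a_{p+1-j}=-a_j$, so the initial output is zero. The second layer is never trained.

Let $\eta$ be the step size, $\lambda$ the regularization, and $\rho=1-\eta\lambda$. Full-batch gradient descent on the squared loss is

$$W^{(t+1)}=\rho W^{(t)}+\frac1{\sqrt d}\sum_{\nu=1}^n G(h^{(t)}_\nu,y_\nu)\,z_\nu^\top,\qquad G_j(h,y)=\eta a_j\,(y-f(h))\,\sigma'(h_j).\tag{1}$$

The overlap matrix $M^{(t)}=W^{(t)}W^{\star\top}/d$ therefore obeys

$$M^{(t+1)}=\rho M^{(t)}+\frac1d\sum_{\nu=1}^n G(h^{(t)}_\nu,y_\nu)\,x_\nu^\top.\tag{2}$$

We identify the teacher subspace $U^\star$ with $\mathbb R^k$. A unit vector $v$ stands for the direction $v^\star=W^{\star\top}v$ of norm $\sqrt d$, and $W^{(t)}v^\star/d=M^{(t)}v$.

The **main contributions** are these.

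- We compute the limit of $M^{(2)}$ by a second-moment argument, and show that it is non-degenerate by means of a triangular determinant.
- We prove the negative result, with a rate, from a single perturbation estimate used twice.
- We show that one step size need not work for almost all second layers, and we give a condition under which it does.

**Other related works –** Hidden progress, and the idea of extracting powers of the label by a Taylor expansion in $a_j$, are due to Dandi et al. (2024). Arnaboldi et al. (2024) and Lee et al. (2024) use similar expansions for variants of SGD that process each sample twice. Moniri and Hassani (2026) analyze two steps at linear width, with polynomial activations and the correlation loss. These three papers concern algorithms other than (1). The role of $\mathbb E[x\mid y]$ in learnability is studied by Damian et al. (2024) and Troiani et al. (2024). Montanari and Wang (2026) extend the negative result to targets with both easy and hard directions, and Han and Imaizumi (2025) give a state evolution for finite-width networks. We know of no earlier proof of the theorem that avoids DMFT or state evolution.

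Our tools have precedents. Leave-one-out runs were used to control gradient descent by Ma et al. (2020), and general first-order methods by Han (2024). The run with erased teacher coordinates is a relative of the random-sign sequences that Chen et al. (2019) introduced for phase retrieval. Deducing a law of large numbers from two tagged samples is standard in propagation of chaos (Sznitman, 1991). Our argument on zero sets is that of Mityagin (2015).

## 3 Statement of the results

### 3.1 Finite-T learnable and non-learnable directions

**Definition 3.1** (Dandi et al., 2024). The subspace $P^\star$ consists of the $v\in\mathbb R^k$ such that $\mathbb E[F(y)\langle v,x\rangle]=0$ for every polynomial $F$. Its orthogonal complement in $\mathbb R^k$ is $P^\star_\perp$. The subspace $A^\star$ is defined like $P^\star$, using all real-analytic $F$ for which the expectation exists.

**Assumptions.** The target $g^\star$ is continuous and polynomially bounded. The activation $\sigma$ is smooth, each of its derivatives is polynomially bounded, and $\sigma^{(m)}(0)\ne0$ for all $m\ge1$.

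Limits are taken as $d\to\infty$ with $a$ fixed. Probabilities refer to the data and to $W^{(0)}$.

**Theorem 3.2.** *Let $\alpha>0$ and $0<R<\infty$.*

*(i) For every even $p$ and every unit vector $v\in P^\star_\perp$, there exist $\eta,\lambda>0$ such that, for almost every $a$ with $\|a\|_\infty\le R$, the overlap $\|M^{(2)}v\|$ converges in probability to a positive constant.*

*(ii) Let $p\ge2\dim P^\star_\perp>0$. The same conclusion holds for*

$$\inf_{v\in P^\star_\perp,\ \|v\|=1}\|M^{(2)}v\|,$$

*provided $\alpha$ lies outside a finite set $\mathcal E$ that depends only on $\sigma$ and $g^\star$. This set is empty if $\mathbb E[yx]=0$ or if $\dim P^\star_\perp\le2$.*

*(iii) If $A^\star=U^\star$, then for all $\eta,\lambda,a$, every fixed $t$ and every $\delta>0$,*

$$\sup_{\|v\|=1}\|M^{(t)}v\|\le d^{-1/2+\delta}$$

*with probability tending to one.*

Taking $R=1,2,\dots$ shows that, almost surely over $a$, there exist $\eta,\lambda>0$ for which the conclusions of (i) and (ii) hold. Taking one large $R$ gives deterministic $\eta,\lambda$ that succeed with probability as close to one as desired.

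### 3.2 Unbounded second-layer weights

As printed, the theorem of Dandi et al. (2024) chooses $\eta,\lambda$ first and then asserts success almost surely over $a$. This is the case $R=\infty$.

**Proposition 3.3.**

*(a) Let $u\sim\mathcal N(0,1)$ be independent of $y$. If $y\sigma'(u)$ is sub-Gaussian, for example if $g^\star$ and $\sigma$ are Lipschitz, then Theorem 3.2 holds with $R=\infty$.*

*(b) Let $\sigma(t)=2t+\sin(t+\pi/4)$. There is a smooth $g^\star:\mathbb R^4\to\mathbb R$, with every derivative polynomially bounded and with $P^\star_\perp=\operatorname{span}(e_1)$, that has the following property. For all $\alpha,\eta,\lambda>0$ and all even $p$, there is a set of $a$ of positive probability on which $M^{(2)}e_1\to0$ in probability.*

The pair in (b) satisfies every hypothesis of the original theorem. Both of its positive claims are therefore false in the printed order of quantifiers. The step that fails in the original proof is the assertion that the limiting overlap is analytic in $a_j$. An expectation of analytic functions need not be analytic when the labels have heavy tails.

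### 3.3 Comparison with the original statement

Part (iii) is the original negative result, with a rate added. Part (i) is the original first claim, with the correction that Proposition 3.3(b) requires. Part (ii) is the spanning claim with the same correction and an explicit width. We do not need analyticity of $\sigma$, the condition $\mathbb E\sigma'(u)\neq0$, or differentiability of $g^\star$.

We fall short in one respect. The original spanning claim has no exceptional set $\mathcal E$, and we do not know whether $\mathcal E$ can always be taken empty. The original argument for spanning is given only when the first step creates no overlap, that is, when $\mathbb E[yx]=0$. In that case we cover every $\alpha$. In the remaining cases, discarding an arbitrarily small fraction of the batch avoids $\mathcal E$.

## 4 Main proof ideas

This section is an informal guide. Complete proofs are in Appendix A.

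### 4.1 Hidden progress and the second step

The output vanishes at initialization, so the first update of neuron $j$ is proportional to $\sum_\nu y_\nu\sigma'(h^{(0)}_{\nu j})z_\nu$. Take its inner product with $z_1$. The term $\nu=1$ is the hidden progress. The remaining sum is independent of $z_1$, so it contributes a Gaussian variable.

To state the result, let $u\sim\mathcal N(0,I_q)$ be independent of $x$. Let $\xi\in\mathbb R^q$ be a centered Gaussian vector, independent of $(x,u)$, with $\mathbb E[\xi_i\xi_j]=\mathbb E[y^2\sigma'(u_i)\sigma'(u_j)]$. Put

$$c=\mathbb E[\sigma'(u_1)]\,\mathbb E[yx],\qquad \kappa=\mathbb E[y\,\sigma'(u_1)u_1],$$

$$S_j=y\sigma'(u_j)+\gamma_j,\qquad \gamma_j=\alpha\langle c,x\rangle+\alpha\kappa u_j+\sqrt\alpha\,\xi_j.\tag{3}$$

Extend these to the mirrored neurons by $u_{p+1-j}=u_j$ and $S_{p+1-j}=S_j$, and set $h_j=\rho u_j+\eta a_jS_j$.

**Lemma 4.1.** *The $j$-th row of $M^{(2)}$ converges in probability to*

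$$\bar M_j=\alpha\eta a_j\Big(\rho c+\mathbb E\big[(y-f(h))\,\sigma'(h_j)\,x\big]\Big).\tag{4}$$

### 4.2 Why the limit does not vanish

Ignore $f$ for a moment and expand (4) in $b=\eta a_j$. Powers of $S_j$ appear, and with them the moments $\mathbb E[y^mx]$ that span $P^\star_\perp$.

Two cancellations must be excluded. The hidden progress $y\sigma'(u_j)$ might cancel against the staircase term $\alpha\langle c,x\rangle$. Only the former depends on $u_j$, so expanding in $\rho$ as well separates them. The output $f$ might also cancel the label. At fixed $b$ it carries a factor $1/\eta$, so this can happen only for exceptional step sizes.

### 4.3 Why hard directions stay hidden

Erase the teacher coordinates from all inputs, keep the labels, and run gradient descent. This run sees $x_\nu$ only through $y_\nu$. Restoring the erased coordinates adds a force $d^{-1/2}\sum_\nu\tilde G_\nu x_\nu^\top$, where $\tilde G_\nu$ is computed along the erased run.

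If $\mathbb E[x\mid y]=0$, this force is a normalized sum of conditionally independent centered terms, so it has order one. The two runs then stay at distance $d^{o(1)}$, whereas a non-vanishing overlap would require distance of order $\sqrt d$.

## 5 Conclusions

The finite-time effect of reusing a batch can be understood by deleting small parts of the data matrix. Deleting two samples gives the overlap after two steps. Deleting one sample bounds the pre-activations, and deleting the teacher coordinates shows that hard targets are not learned. DMFT remains the tool for computing learning curves at later times. Whether the set $\mathcal E$ can always be removed is left open.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT.
- L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, L. Stephan (2024). Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.
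- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR 22.
- M. Celentano, C. Cheng, A. Montanari (2021). The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
- Y. Chen, Y. Chi, J. Fan, C. Ma (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program. 176. arXiv:1803.07726.
- Y. S. Chow, H. Teicher (1997). *Probability Theory*, 3rd ed. Springer.
- A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. COLT.
- Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents. ICML. arXiv:2402.03220.
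- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I.
- C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová (2024). Rigorous dynamical mean-field theory for stochastic gradient descent methods. SIAM J. Math. Data Sci. 6.
- Q. Han (2024). Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
- Q. Han, M. Imaizumi (2025). Precise gradient descent training dynamics for finite-width multi-layer neural networks. arXiv:2505.04898.
- J. D. Lee, K. Oko, T. Suzuki, D. Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- C. Ma, K. Wang, Y. Chi, Y. Chen (2020). Implicit regularization in nonconvex statistical estimation. Found. Comput. Math. 20. arXiv:1711.10467.
- B. Mityagin (2015). The zero set of a real analytic function. arXiv:1512.07276.
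- B. Moniri, H. Hassani (2026). Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767.
- A. Montanari, Z. Wang (2026). Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- A.-S. Sznitman (1991). Topics in propagation of chaos. Lecture Notes in Math. 1464.
- E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

## Appendix A. Mathematical proofs

### A.1 Notations and standard facts

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Let $X\in\mathbb R^{d\times n}$ have columns $z_\nu/\sqrt d$. We use two classical inequalities.

- **Gaussian operator norm** (Davidson and Szarek, 2001, Thm. II.13). For $s>0$, we have $\mathbb P(\|X\|_{\rm op}>1+\sqrt{n/d}+s)\le e^{-ds^2/2}$. Hence every moment of $\|X\|_{\rm op}$ is bounded uniformly in $d$.
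- **Marcinkiewicz–Zygmund** (Chow and Teicher, 1997, §10.3). For independent centered $Y_\nu$ and $m\ge2$, we have $\mathbb E|\sum_\nu Y_\nu|^m\le C_m\,\mathbb E(\sum_\nu Y_\nu^2)^{m/2}$.

### A.2 Pre-activations after one update: proof of Lemma 4.1

Write $u_\nu=h^{(0)}_\nu$ and $\tau_{\nu j}=y_\nu\sigma'(u_{\nu j})$. Since $f(u_\nu)=0$,

$$w^{(1)}_j=\rho w^{(0)}_j+\eta a_js_j,\qquad s_j=d^{-1/2}\sum_\nu\tau_{\nu j}z_\nu .$$

Mirrored neurons share $w_j^{(0)}$ and $s_j$, so we take $i,j\le q$. Let $s_j'$ be the sum $s_j$ with the terms $\nu=1,2$ removed.

*The Gram matrix.* Given $W^{(0)}$, the vectors $(x_\nu,u_{\nu1},\dots,u_{\nu q})$ are i.i.d. Gaussian, and their covariance tends to $I_{k+q}$ in probability. Chebyshev's inequality gives, in probability,

$$\frac{W^\star s_j'}d=\frac1d\sum_{\nu\ge3}\tau_{\nu j}x_\nu\to\alpha c,\qquad \frac{\langle w^{(0)}_i,s_j'\rangle}d=\frac1d\sum_{\nu\ge3}\tau_{\nu j}u_{\nu i}\to\alpha\kappa\,\delta_{ij}.$$

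Still given $W^{(0)}$, the components of the $z_\nu$ orthogonal to the rows of $W^\star$ and $W^{(0)}$ are independent of $\tau$. Given $\tau$ as well, the corresponding component of $(s'_1,\dots,s'_q)$ thus has $d-k-q$ i.i.d. centered Gaussian coordinates, with covariance

$$\frac1d\sum_{\nu\ge3}\tau_{\nu i}\tau_{\nu j}\to\alpha\,\mathbb E[\xi_i\xi_j].$$

Hence the Gram matrix of the vectors $(w_l^\star,w_i^{(0)},s_j')/\sqrt d$ converges in probability to the covariance matrix of $(x,u,\gamma)$.

*Two tagged samples.* The inputs $z_1,z_2$ are independent of these vectors. Their inner products with them therefore converge in law to two independent copies of $(x,u,\gamma)$. Moreover,

$$\frac{\langle s_j,z_1\rangle}{\sqrt d}=\frac{\langle s'_j,z_1\rangle}{\sqrt d}+\tau_{1j}\frac{\|z_1\|^2}d+\tau_{2j}\frac{\langle z_1,z_2\rangle}d,\tag{5}$$

and symmetrically for $z_2$. Since $\|z_1\|^2/d\to1$ and $\langle z_1,z_2\rangle/d\to0$, the pairs $(x_\nu,h^{(1)}_\nu)$ for $\nu=1,2$ converge in law to two independent copies of $(x,h)$. All their moments are bounded uniformly in $d$, by (5) and the bound $\|s'_j\|^2/d\le\|X\|_{\rm op}^2\,d^{-1}\sum_\nu\tau_{\nu j}^2$.

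*Averaging.* Let $\psi$ be continuous and polynomially bounded, and put $\psi_\nu=\psi(x_\nu,h^{(1)}_\nu)-\mathbb E\psi(x,h)$. Uniform integrability gives $\mathbb E\psi_1^2=O(1)$ and $\mathbb E\psi_1\psi_2\to0$. By exchangeability,

$$\mathbb E\Big(\frac1n\sum_\nu\psi_\nu\Big)^2=\frac1n\mathbb E\psi_1^2+\frac{n-1}n\mathbb E\psi_1\psi_2\to0 .$$

Apply this to the sum in (2) at $t=1$. Since $M^{(0)}\to0$, the $j$-th row of $M^{(1)}$ tends to $\alpha\eta a_jc$, and (4) follows. ∎

### A.3 A non-zero Taylor coefficient

From now on $u,\xi,S$ without an index denote $u_1,\xi_1,S_1$. For $v\in\mathbb R^k$ put

$$\phi_v(\rho,b)=\rho\langle v,c\rangle+\mathbb E\big[y\,\sigma'(\rho u+bS)\,\langle v,x\rangle\big].$$

This function is smooth, by dominated convergence. It is also defined at $\alpha=0$, through (3).

Let $\ell=\alpha\langle c,x\rangle$. For $v\notin P^\star$, define the *level*

$$N(v)=\min\big\{i+j:\ i,j\ge0,\ \mathbb E[y^{i+1}\ell^{\,j}\langle v,x\rangle]\ne0\big\}.$$

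It is finite by Definition 3.1, since $\mathbb E\langle v,x\rangle=0$.

**Lemma A.1.** *Let $\alpha\ge0$ and $v\notin P^\star$. The function $\rho\mapsto\partial_b^m\phi_v(\rho,0)$ vanishes identically if $m<N(v)$. It has a non-zero Taylor series at $\rho=0$ if $m=N(v)$.*

*Proof.* Write $N=N(v)$. If $N=0$, then $\phi_v(0,0)=\sigma'(0)\,\mathbb E[y\langle v,x\rangle]\neq0$.

If $N\ge1$, then $\langle v,c\rangle=0$, and

$$\partial_b^m\phi_v(\rho,0)=\mathbb E\big[\sigma^{(m+1)}(\rho u)\,S^m\,y\,\langle v,x\rangle\big].$$

Expand $S^m$ as a polynomial in $(y,\ell)$ with coefficients depending on $(u,\xi)$, and average over $x$ first. Monomials of degree less than $N$ contribute nothing. The result is thus zero for $m<N$. For $m=N$ it equals

$$\mathbb E\big[\sigma^{(N+1)}(\rho u)\,Q(\sigma'(u))\big],\qquad Q(t)=\mathbb E\big[y\,(ty+\ell)^N\langle v,x\rangle\big].$$

The $i$-th derivative of this expression at $\rho=0$ is $\sigma^{(N+1+i)}(0)\,\mathbb E[u^iQ(\sigma'(u))]$.

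The polynomial $Q$ is non-zero by the definition of $N$. The function $\sigma'$ is continuous, and it is non-constant because $\sigma''(0)\ne0$. So $Q\circ\sigma'$ is a non-zero element of Gaussian $L^2$. Polynomials are dense in that space, so $\mathbb E[u^iQ(\sigma'(u))]\neq0$ for some $i$. ∎

### A.4 Proof of Theorem 3.2 (i) and (ii)

Let $V=\operatorname{span}(v)$ in case (i) and $V=P^\star_\perp$ in case (ii), and let $r=\dim V\le q$. By Lemma 4.1, it suffices to make $\bar M$ injective on $V$. For a basis $v_1,\dots,v_r$ of $V$, set

$$D(\rho,b_1,\dots,b_r)=\det\big[\phi_{v_l}(\rho,b_j)\big]_{j,l\le r}.$$

**Step 1: $D$ has a non-zero Taylor series at the origin.** Suppose that the basis has levels $N_1<\dots<N_r$. Row $j$ involves only $b_j$. After differentiating it $N_j$ times, the matrix at $b=0$ is triangular by Lemma A.1, so

$$\partial_{b_1}^{N_1}\cdots\partial_{b_r}^{N_r}D(\rho,0)=\prod_{j\le r}\partial_b^{N_j}\phi_{v_j}(\rho,0).$$

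Each factor has a non-zero Taylor series in $\rho$, and hence so does the product.

A basis with increasing levels exists in each of the following cases.

- If $r=1$, there is nothing to check. This covers (i).
- If $V=P^\star_\perp$, $r=2$ and $c\ne0$, take $v_1=c\in P^\star_\perp$ and $v_2\perp c$. Then $N_1=0<N_2$.
- If $\ell=0$, the level of $v$ is the position of the first non-zero entry of $(\mathbb E[y^{i+1}\langle v,x\rangle])_{i\ge0}$. This sequence is a linear and injective function of $v\in P^\star_\perp$, so Gaussian elimination gives the basis. This covers $c=0$.

In the remaining case, take the basis supplied by the last item at $\alpha=0$, where $\ell=0$. By (3), every Taylor coefficient of $D$ is a polynomial in $\sqrt\alpha$. One of them is non-zero at $\alpha=0$, so it is non-zero for all $\alpha$ outside a finite set $\mathcal E$.

**Step 2: $D\ne0$ almost everywhere near $b=0$.** By Step 1, we can fix $\rho\in(0,1)$ such that some partial derivative of $D(\rho,\cdot)$ is non-zero at $b=0$. It stays non-zero on a cube $(-\varepsilon,\varepsilon)^r$.

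At a zero of $D(\rho,\cdot)$ in this cube, take a non-vanishing derivative of least order and undo one differentiation. The result is a derivative that vanishes at the point while its gradient does not. By the implicit function theorem, the zeros in the cube lie in countably many hypersurfaces, so they form a null set.

**Step 3: restoring the network output.** Put $\lambda=(1-\rho)/\eta>0$ and $b=\eta a$. The vector $h$ now depends on $(\eta,a)$ only through $b$, and $f(h)=\eta^{-1}\sum_ib_i\sigma(h_i)$. Equation (4) becomes

$$\langle\bar M_j,v_l\rangle=\alpha b_j\Big(\phi_{v_l}(\rho,b_j)-\frac1\eta\sum_{i\le p}b_i\,\mathbb E\big[\sigma(h_i)\sigma'(h_j)\langle v_l,x\rangle\big]\Big).$$

At fixed $b$, the determinant of this $r\times r$ matrix is a polynomial in $1/\eta$ with constant term $\alpha^rb_1\cdots b_r\,D(\rho,b_1,\dots,b_r)$. By Step 2, for almost every $(b_1,\dots,b_q)\in(-\varepsilon,\varepsilon)^q$ it vanishes for only finitely many $\eta$.

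By Fubini's theorem, for almost every $\eta>0$ the determinant is non-zero for almost every $b$ in this cube. Choose such an $\eta<\varepsilon/R$. Then $\bar M$ is injective on $V$ for almost every $a$ with $\|a\|_\infty\le R$. ∎

### A.5 Proof of Theorem 3.2 (iii)

Take $F(y)=\cos\omega y$ and $F(y)=\sin\omega y$ in Definition 3.1. Uniqueness of Fourier transforms shows that $A^\star=U^\star$ implies $\mathbb E[x\mid y]=0$.

By rotation invariance we may assume $W^\star=\sqrt d\,[I_k\ \ 0]$. Then $x_\nu$ consists of the first $k$ coordinates of $z_\nu$, and $\sqrt d\,M^{(t)}$ consists of the first $k$ columns of $W^{(t)}$. In matrix form, (1) reads

$$H^{(t)}=W^{(t)}X,\qquad W^{(t+1)}=\rho W^{(t)}+G^{(t)}X^\top,$$

where $H^{(t)}$ and $G^{(t)}$ have columns $h^{(t)}_\nu$ and $G^{(t)}_\nu=G(h^{(t)}_\nu,y_\nu)$.

A *masked run* is this iteration with a deterministic set of rows and columns of $X$ replaced by zero. The labels and $W^{(0)}$ are unchanged. Masking does not increase $\|X\|_{\rm op}$.

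As in random matrix theory, write $Y\prec1$ if $\|Y\|_{L^m}=O(d^\delta)$ for all $m\ge1$ and $\delta>0$, uniformly over masks and sample indices. By Hölder's inequality, this property is preserved by finite sums and products. It is also preserved by maxima over $\nu\le n$, because $\|\max_\nu|Y_\nu|\|_{L^m}\le n^{1/m}\max_\nu\|Y_\nu\|_{L^m}$ and $m$ can be taken large. In particular, $\|X\|_{\rm op}$, $\max_\nu\|x_\nu\|$, $\max_\nu|y_\nu|$ and $\|W^{(0)}\|/\sqrt d$ are all $\prec1$.

We will show by induction that, for every $t$,

$$\max_\nu\|h^{(t)}_\nu\|\prec1\quad\text{in all masked runs.}\tag{6}$$

**A perturbation estimate.** Assume (6) at all times $s<t$. Consider two masked runs, and mark the quantities of the second with a tilde. Since $G$ and $\nabla_hG$ are polynomially bounded, for $s<t$ we have

$$\max_\nu\|G^{(s)}_\nu\|\prec1,\qquad \|G^{(s)}-\tilde G^{(s)}\|\le L\,\|H^{(s)}-\tilde H^{(s)}\|\quad\text{for some } L\prec1.$$

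The first bound gives $\|W^{(s)}\|/\sqrt d\prec1$ for $s\le t$, in every masked run.

Let $B=X-\tilde X$ be the difference of the two masked matrices, and let $\Delta^{(s)}=W^{(s)}-\tilde W^{(s)}$. Then $\Delta^{(0)}=0$, and

$$H^{(s)}-\tilde H^{(s)}=\Delta^{(s)}X+\tilde W^{(s)}B,$$

$$\Delta^{(s+1)}=\rho\Delta^{(s)}+(G^{(s)}-\tilde G^{(s)})X^\top+\tilde G^{(s)}B^\top.$$

Iterating these identities $t$ times yields

$$\|\tilde W^{(s)}B\|+\|\tilde G^{(s)}B^\top\|\prec1\ \text{ for all } s<t\quad\Longrightarrow\quad\|\Delta^{(t)}\|\prec1.\tag{7}$$

**Erasing one sample proves (6).** Assume (6) for $s<t$, which is vacuous when $t=0$. Take any masked run, and obtain a second one by also zeroing column $\nu$. The only possibly non-zero column of $B$ is its $\nu$-th column $\beta$, a centered Gaussian vector with covariance at most $I_d/d$.

The weights $\tilde W^{(s)}$ are independent of $z_\nu$, because the term containing $y_\nu$ is multiplied by a zero column. Hence $\|\tilde W^{(s)}B\|=\|\tilde W^{(s)}\beta\|\prec1$ for $s\le t$. Also $\|\tilde G^{(s)}B^\top\|=\|\tilde G^{(s)}_\nu\|\,\|\beta\|\prec1$ for $s<t$. By (7),

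$$\|h^{(t)}_\nu\|\le\|\tilde W^{(t)}\beta\|+\|\Delta^{(t)}\|\,\|\beta\|\prec1 .$$

This completes the induction. So (6) and (7) hold for every $t$.

**Erasing the teacher coordinates proves (iii).** Let the first run be unmasked, and let the second have its first $k$ rows zeroed. Now $B$ has columns $(x_\nu,0)/\sqrt d$. The first $k$ columns of $\tilde W^{(s)}$ are $\rho^s$ times those of $W^{(0)}$, so their norm is $\prec1$. This gives $\|\tilde W^{(s)}B\|\prec1$. Next,

$$\|\tilde G^{(s)}B^\top\|=\Big\|\frac1{\sqrt d}\sum_\nu\tilde G^{(s)}_\nu x_\nu^\top\Big\|.$$

Condition on $(W^{(0)},\tilde X,y_1,\dots,y_n)$. This determines $\tilde G^{(s)}$, while the $x_\nu$ remain independent, with means $\mathbb E[x_\nu\mid y_\nu]=0$. Apply the Marcinkiewicz–Zygmund inequality conditionally to each entry, and then average. For $m\ge2$ we obtain

$$\mathbb E\|\tilde G^{(s)}B^\top\|^m\le C\,\mathbb E\Big(\frac1d\sum_\nu\|\tilde G^{(s)}_\nu\|^2\|x_\nu\|^2\Big)^{m/2}.$$

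The quantity in parentheses is $\prec1$, so $\|\tilde G^{(s)}B^\top\|\prec1$. By (7),

$$\sqrt d\,\|M^{(t)}\|\le\|\Delta^{(t)}\|+|\rho|^t\sqrt d\,\|M^{(0)}\|\prec1 .$$

Markov's inequality concludes the proof of Theorem 3.2. ∎

**Remark.** Let $\Pi$ be an orthogonal projection of $\mathbb R^k$ with $\mathbb E[\Pi x\mid y,(I-\Pi)x]=0$, as in the definition of hard subspaces by Montanari and Wang (2026). Erasing only the coordinates in the range of $\Pi$ gives $\sqrt d\,\|M^{(t)}\Pi\|\prec1$ by the same argument.

## Appendix B. Unbounded second-layer weights

This appendix proves Proposition 3.3. It is not used in the proof of Theorem 3.2.

### B.1 Proof of Proposition 3.3 (a)

We may assume $P^\star_\perp\ne\{0\}$, so that $y$ is not identically zero. Given $(x,u)$, the variable $S$ is then Gaussian with variance $\varsigma^2=\alpha\mathbb E\xi^2>0$. Fix $b\ne0$. Rescaling $S$ in its conditional density gives, for real $|\theta|<1$,

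$$\phi_v\Big(\rho,\frac b{1+\theta}\Big)=\rho\langle v,c\rangle+(1+\theta)\,\mathbb E\Big[y\,\sigma'(\rho u+bS)\langle v,x\rangle\exp\Big(-\frac{2\theta\sqrt\alpha\,\xi S+\theta^2S^2}{2\varsigma^2}\Big)\Big].$$

Both $S$ and $\xi$ are sub-Gaussian, so the right side is holomorphic for small complex $\theta$. Thus $D(\rho,\cdot)$ is real-analytic on each open orthant. By Step 2 of Section A.4 it is not identically zero on any orthant, so its zero set in $\mathbb R^r$ is null. Step 3 then applies with $\varepsilon=\infty$, and almost every $\eta>0$ works. ∎

### B.2 Proof of Proposition 3.3 (b)

We add to $\mathrm{He}_3(x_1)=x_1^3-3x_1$ an independent term whose characteristic function has compact support. Large second-layer weights then probe only frequencies at which the label carries no signal.

**Lemma B.1.** *There exist $\Omega<\infty$ and a smooth $T:\mathbb R\to\mathbb R$, with every derivative polynomially bounded, such that $\mathbb E e^{i\omega T(\zeta)}=0$ for $\zeta\sim\mathcal N(0,1)$ and all $|\omega|>\Omega$.*

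*Proof.* Let

$$K(t)=\prod_{j\ge1}\Big(\frac{\sin(tj^{-3/2})}{tj^{-3/2}}\Big)^2,\qquad w(t)=\exp\big(-(1+t^2)^{1/4}\big).$$

The factors with $j\le(|t|/2)^{2/3}$ are at most $1/4$, so $0\le K(t)\le4^{1-(|t|/2)^{2/3}}$. Moreover, $K$ is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\Omega=2\sum_jj^{-3/2}$. The Fourier transform of $K$ therefore vanishes outside $[-\Omega,\Omega]$. So does that of the even probability density $\mu\propto K*w$.

We have $|w^{(m)}|\le C_mw$ and $|\log w(t-s)-\log w(t)|\le|s|^{1/2}$. Hence $|\mu^{(m)}|\le C_m\mu$, and $\mu(t)$ lies between two positive multiples of $e^{-\sqrt{|t|}}$. In particular, all derivatives of $\log\mu$ of positive order are bounded.

Let $F_\mu$ and $\Phi$ be the distribution functions of $\mu$ and $\mathcal N(0,1)$, and put $T=F_\mu^{-1}\circ\Phi$. This function is smooth and odd, and $T(\zeta)$ has density $\mu$. For $z\ge0$,

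$$T'(z)=\frac{\Phi'(z)}{1-\Phi(z)}\cdot\frac{1-F_\mu(T(z))}{\mu(T(z))}\le C(1+z)\,(1+T(z))^{1/2}.$$

Here we used the Gaussian Mills ratio and $\int_t^\infty e^{-\sqrt s}\,ds=2(1+\sqrt t)e^{-\sqrt t}$. Integrating the inequality shows that $T$ and $T'$ are polynomially bounded. The higher derivatives follow by induction from

$$T''=-zT'-(T')^2\,(\log\mu)'(T).\qquad∎$$

**The target.** Put $\vartheta=2\pi\Phi(x_4)$ and $\zeta=x_2\cos\vartheta+x_3\sin\vartheta$, and define

$$g^\star(x)=\mathrm{He}_3(x_1)+T(\zeta).$$

Every derivative of $g^\star$ is polynomially bounded. The variable $\zeta$ is standard Gaussian and independent of $(x_1,x_4)$. The angle $\vartheta$ is uniform, and $\mathbb E[(x_2,x_3)\mid x_1,x_4,\zeta]=\zeta(\cos\vartheta,\sin\vartheta)$. It follows that $\mathbb E[x_l\mid y]=0$ for $l=2,3,4$.

In the first coordinate,

$$\mathbb E[yx_1]=0,\qquad \mathbb E[y^3x_1]=\mathbb E[\mathrm{He}_3(x_1)^3x_1]=324.$$

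Therefore $c=0$ and $P^\star_\perp=\operatorname{span}(e_1)$.

By independence and Lemma B.1, the function $\omega\mapsto\mathbb E[x_1e^{i\omega y}]$ vanishes for $|\omega|>\Omega$, and so does its derivative. Together with $\mathbb E x_1=\mathbb E[yx_1]=0$, this gives

$$\mathbb E[x_1e^{i\omega y}]=\mathbb E[x_1\,y\,e^{i\omega y}]=0\qquad\text{whenever }\omega=0\text{ or }|\omega|>\Omega.\tag{8}$$

**Failure of learning.** The activation $\sigma(t)=2t+\sin(t+\pi/4)$ is entire and satisfies $1\le\sigma'\le3$. Its derivatives are bounded, and none of them vanishes at $0$.

Fix $\alpha,p,\eta,\lambda$. With positive probability, $b=\eta a$ satisfies

$$|b_1|>\Omega,\qquad |b_{j+1}|>4|b_j|\quad\text{for } 1\le j<q.$$

Take such an $a$, and condition in (4) on all the $u_j$ and $\xi_j$. Since $c=0$, each $h_j$ equals $\omega_jy$ plus a constant, where $\omega_j=b_j\sigma'(u_j)$ and $\omega_{p+1-j}=-\omega_j$. Hence $(y-f(h))\sigma'(h_j)$ is a linear combination of functions $e^{i\omega y}$ and $ye^{i\omega y}$, with $\omega$ of the form $0$, $\pm\omega_l$ or $\pm\omega_l\pm\omega_j$.

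Each of these frequencies is zero or exceeds $\Omega$ in modulus. Indeed, $|\omega_l|\ge|b_l|>\Omega$, and for $l<l'\le q$,

$$|\omega_{l'}|-|\omega_l|\ge|b_{l'}|-3|b_l|>|b_l|>\Omega.$$

By (8), $\langle\bar M_j,e_1\rangle=0$ for every $j$. Lemma 4.1 then gives $M^{(2)}e_1\to0$ in probability. ∎
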